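# Parameterized Stochastic Hybrid Approximation for Convex Multi-Stage Problems: Continuous Uncertainty and No Drift Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameterized stochastic hybrid approximation solves convex multi-stage stochastic optimization problems by correcting the slopes of cost-to-go approximations along sampled paths and sharing the corrections through radial basis functions. Its known guarantee is the convergence of a subsequence. That guarantee requires finite-support uncertainty, strongly convex costs, no sharing, and two drift assumptions on the iterates. In this work, it is shown that the drift assumptions cannot simply be deleted, and that they become unnecessary when the approximations contain quadratic terms whose curvature is graded across the stages.

The results cover convex, possibly nonsmooth problems with uniformly bounded data and extended relatively complete recourse. The uncertainty may have any compactly supported distribution, including continuous and stage-wise dependent ones. With fixed curvature, the original algorithm is asymptotically optimal on average up to an error inversely proportional to the curvature. When the curvature is raised by an explicit data-driven rule, the cost of an averaged feasible policy converges almost surely to the optimal value. If an optimal policy differs from the initial guess by an element of the Hilbert space of the radial basis functions, as always happens for finite support, linearly growing curvature makes the costs of the entire unaveraged sequence converge almost surely. In that case, a tuned fixed curvature gives an expected average error of $O(K^{-1/2})$ after $K$ sampled paths. For finite support and strongly convex costs, $O(K^{-1})$ is attained. The constants depend on the number of stages, but these exponents do not.

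## 1 Introduction

Sequential decisions under uncertainty, such as the dispatch of generators in a grid with wind and solar power, are commonly modeled as convex multi-stage stochastic optimization problems. In such applications the uncertainty is usually continuous and dependent across stages, and consecutive decisions are tied by hard constraints. It is therefore desirable to have an algorithm that needs only sample paths of the uncertainty and always returns feasible decisions.

The standard approach is stochastic dual dynamic programming (SDDP), due to Pereira & Pinto [17]. Girardeau, Leclère & Philpott proved its convergence for convex problems on finite scenario trees [10], and Lan bounded its complexity [14]. Leclère recently obtained bounds that are polynomial in the number of stages $T$ for stage-wise independent uncertainty, but exponential in the state dimension [16]. Barros, Guigues, Liang & Monteiro removed the dependence on dimension for deterministic strongly convex problems, with an iteration bound of order $\epsilon^{-(2^{T-1}-1)}\log(1/\epsilon)$ for accuracy $\epsilon$ [4]. The finite-support extension by Barros & Guigues has a bound that is exponential in this quantity [3].

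Gradient-based methods form a second family. The method of Lan & Zhou uses nested conditional sampling, and its accuracy exponent grows with $T$ [15]. Zhang & Jaillet studied mirror descent for stages that are coupled through the objective [21]. Barty, Roy & Strugarek spread sampled gradients with kernels of shrinking width and project onto the admissible policies [5]. Bertsimas & Villalobos Carballo learn asymptotically optimal kernel decision rules and treat constraints by penalties [6].

The closest work is that of Tinoco De Rubira, Roald & Hug [19], who extended the two-stage procedure of Cheung & Powell [7] to many stages. Their algorithm samples one path per iteration, satisfies every constraint, and can be run with continuous uncertainty. Their Theorem 1, however, gives only a convergent subsequence and no rate. It assumes finite support and strong convexity, switches off the radial basis functions, and requires Lipschitz behavior of subgradients. It also assumes that certain sums of errors generated by the algorithm stay bounded (the drift assumptions). The continuous case is regarded there as theoretically intractable.

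In this work, these restrictions are removed by adding suitably scaled quadratic terms to the approximations. For convex problems with uniformly bounded data and extended relatively complete recourse, the following is proved.

- For every compactly supported distribution, and with the radial basis functions active, the algorithm of [19] satisfies a finite-time bound with an arbitrarily small error floor (Theorem 1). A data-driven increase of the curvature removes the floor for averaged policies (Theorem 2).
- With linearly growing curvature, the costs of the whole sequence converge under a regularity condition on an optimal policy. This condition holds for every problem covered by [19] (Theorem 3).
- For finite support, $O(\epsilon^{-2})$ iterations give expected accuracy $\epsilon$, and $O(\epsilon^{-1})$ suffice under strong convexity. The constants depend on $T$ and on the scenario tree, but the exponents do not, in contrast with [3] [4].
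- No fixed curvature gives exact convergence on all problems, even along a subsequence (Proposition 1).

Section 2 states the problem, and Section 3 presents the algorithm and its guarantees. Section 4 contains the counterexample, and Section 5 concludes. The formal convergence statements and their proofs are in the Appendix.

## 2 Convex Multi-Stage Stochastic Optimization Problems

Let $T\ge2$, and let $\mathcal W=(w_1,\dots,w_T)$ be a random vector with compact support and deterministic $w_1$. Points of the support are called scenarios, and $\mathcal W_t:=(w_1,\dots,w_t)$. A trajectory $x=(x_1,\dots,x_T)$ is *feasible* for a scenario if $x_t\in\mathcal X_t(x_{t-1},w_t)$ for all $t$, where $x_0$ is fixed. A point $x_t$ is *reachable* if it ends a sequence that satisfies the first $t$ of these constraints.

A *policy* $\pi$ consists of Borel functions $\pi_t(\mathcal W_t)$ that form a feasible trajectory almost surely. The problem is

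$$J^*:=\inf_\pi J(\pi),\qquad J(\pi):=\mathbb E[\Phi(\pi(\mathcal W),\mathcal W)],\qquad \Phi(x,\mathcal W):=\sum_{t=1}^TF_t(x_t,w_t).\tag{1}$$

This is the policy form of the nested problem in [19]. The functions $F_t(\cdot,w_t)$ are finite and convex. The mappings $\mathcal X_t(\cdot,w_t)$ have convex graphs and compact values. It follows that the set of policies and the function $J$ are convex. Extended relatively complete recourse means that $\mathcal X_t(\cdot,w_t)$ is nonempty on a neighborhood of fixed size around the reachable points, as made precise in Assumption 1. Scenario arguments are omitted when no confusion can arise.

## 3 Parameterized Stochastic Hybrid Approximation with Graded Curvature

### 3.1 Background and Overview

The difficulty in the multi-stage setting is that the subgradient used at stage $t$ comes from an inexact approximation at stage $t+1$, whose input keeps moving. The drift assumptions of [19] postulate that these effects do not accumulate.

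The present analysis rests on two observations. First, the slope corrections of one forward pass together form an exact subgradient of the total cost of the sampled scenario, restricted to its feasible trajectories. This holds however poor the approximations are. Second, suppose that the curvature at each stage dominates the curvature passed back from the next stage. Then the errors caused by hard constraints cancel between consecutive stages, up to a constant.

The remaining argument is that of online gradient descent [22] in a kernel space [12]. Maintaining an unconstrained point while playing a nearby feasible one is a known device in online learning [9]. Quadratic terms have also been used in the forward pass of SDDP [2] [11], but with weights that vanish as the iterations proceed.

### 3.2 Algorithm

The user provides convex, continuously differentiable approximations $\widehat G_t(\cdot,\mathcal W_t)$ of the cost-to-go functions, with $\widehat G_T:=0$. For a slope $p$, let

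$$H_t(z;p):=\min\big\{F_t(x)+\widehat G_t(x)+p^Tx\ \big|\ x\in\mathcal X_t(z)\big\}.\tag{2}$$

The algorithm uses constants $\sigma>0$ and $\kappa\ge0$ such that

$$\|\xi-\nabla\widehat G_t(z)\|\le\sigma+\kappa\|p\|\qquad\text{for all }\xi\in\partial H_{t+1}(z;p).\tag{3}$$

This is required for all scenarios, all $t<T$, all $z$ reachable at stage $t$, and all $p$, except that only $p=0$ is considered when $t=T-1$. Lemma 1 gives explicit values, so (3) is not an additional restriction on the problem. Define

$$a_{T-1}:=1,\qquad a_t:=1+\kappa^2a_{t+1},\qquad S:=(T-1)\sigma^2.\tag{4}$$

The algorithm maintains *centers* $u_t^k(\mathcal W_t)$ for $t<T$, starting from arbitrary bounded Borel functions $u_t^0$. At iteration $k\ge0$, given $\lambda_k>0$, the approximations are $M_T^k:=0$ and

$$M_t^k(x,\mathcal W_t):=\widehat G_t(x,\mathcal W_t)+\frac{\rho_t^k}{2}\|x-u_t^k(\mathcal W_t)\|^2,\qquad \rho_t^k:=\frac{a_t}{\lambda_k}.\tag{5}$$

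A scenario $\mathcal W^k$ is sampled, and for $t=1,\dots,T$ a solution $x_t^k$ is found for

$$\text{minimize}\quad F_t(x,w_t^k)+M_t^k(x,\mathcal W_t^k)\qquad\text{subject to}\quad x\in\mathcal X_t(x_{t-1}^k,w_t^k).\tag{6}$$

For $t<T$, let $\xi_t^k$ be a subgradient at $x_t^k$ of the optimal value of the stage-$(t+1)$ problem (6), viewed as a function of its input. The update is

$$v_t^k:=\xi_t^k-\nabla M_t^k(x_t^k,\mathcal W_t^k),\tag{7}$$

$$u_t^{k+1}(\mathcal W_t):=u_t^k(\mathcal W_t)-\frac{\beta_k}{\rho_t^k}\,\phi_t(\mathcal W_t,\mathcal W_t^k)\,v_t^k,\qquad \phi_t(\mathcal W_t,\mathcal W_t'):=e^{-\gamma_t\|\mathcal W_t-\mathcal W_t'\|}.\tag{8}$$

Applying (6) to an arbitrary scenario defines a policy $\pi^k$, with $x^k=\pi^k(\mathcal W^k)$. Three rules for $\lambda_k$ are considered.

**Fixed rule.** Here $\lambda_k=\lambda$. With $g_t^k:=-\rho_t(u_t^k-u_t^0)$, the function $M_t^k$ equals $M_t^0+(g_t^k)^Tx$ up to a constant, and (8) is the slope correction of [19]. This is therefore exactly the algorithm of [19], started from the approximations $M_t^0$.

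**Block rule.** Here $\beta_k=1/2$, and $\lambda_k=\bar\lambda/\sqrt i$ throughout the $i$-th block of iterations, where $\bar\lambda>0$. A block ends after the first iteration at which the average of $\sum_{t<T}\|v_t^k\|^2/a_t$ over the block is at most $5S$.

**Linear rule.** Here $\beta_k=1/2$ and $\lambda_k=c/(k+k_0)$, with $c>0$ and $k_0\ge1$.

If $u^0$ is the policy induced by the functions $\widehat G_t$, the quadratic terms do not change the first forward pass. The information supplied by the user is thus retained.

### 3.3 Memory Requirements

As in [19], an iteration solves $T$ stage problems and stores one path and one vector per stage. With finite support, one vector per node of the scenario tree suffices. A weighted average of the policies $\pi^k$ can be evaluated from the same data. Alternatively, one index can be drawn with the averaging weights, and the bounds below then hold in expectation over that draw.

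### 3.4 Convergence

Under the fixed rule with $\sum_k\beta_k=\infty$, the long-run weighted average of $J(\pi^k)-J^*$ is at most $\lambda S/2$ almost surely. Under the block rule, the weighted average at the ends of blocks tends to zero almost surely. Neither statement requires a density, Markov structure, or continuity of an optimal policy.

Under the linear rule and with finite support, $J(\pi^k)\to J^*$ almost surely. This contains the conclusion of [19, Theorem 1], now along the whole sequence. Indeed, $J(\pi^k)-J^*$ is the probability-weighted sum over the nodes of the suboptimality of each decision in its exact nested problem. Under strong convexity, each such term controls the distance to the exact solution.

For $N$ scenarios and $\gamma_t=\infty$, Corollary 1 gives expected accuracy $\epsilon$ within $O(\sigma^2R^2T^2a_1N/\epsilon^2)$ iterations, where $R$ bounds the decisions. If $\kappa\le1$, then $a_1\le T-1$. The problem classes analyzed in [3] and in [4, Theorem 2.3] have fixed feasible sets and are coupled through the costs. They are covered with $\kappa=1$ by appending a copy of $x_{t-1}$ to $x_t$. The methods of [3] [4] do provide lower bounds on $J^*$, which the present method does not. The exponents $K^{-1/2}$ and $K^{-1}$ are the optimal ones for sample-based convex and strongly convex optimization, already with a single decision stage [1].

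## 4 A Problem on Which Fixed Curvature Fails

### 4.1 Problem Formulation

Let $T=4$, with no uncertainty, and identify $\mathbb R^2$ with $\mathbb C$. The first decision lies in a disc of radius $R$ about the origin, and $\mathcal X_t(z)=\{z\}$ for $t\ge2$. Given $\rho_1,\rho_2,\rho_3\ge0$, set

$$\theta^2:=\frac{6+\rho_1+\rho_2+\rho_3}{1+\rho_1},\qquad\omega:=(4+2\rho_1+\rho_2)\theta^2-3>1.\tag{9}$$

The costs are $F_t(x)=|x|^2/2$ for $t\le3$ and $F_4(x)=\omega|x|^2/2$, so the unique solution is zero. The initial approximations are $\ell_t^Tx+\rho_t|x|^2/2$, where the vectors $\ell_t$ are chosen below.

All functions are convex quadratics, the costs are strongly convex, and the subgradients are affine in the decisions and the slope corrections. Hence, with $\gamma_t=\infty$ and step lengths as below, all hypotheses of [19, Theorem 1] other than the two drift assumptions hold.

### 4.2 Application of the Algorithm

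**Proposition 1.** *Let $\rho_1,\rho_2,\rho_3\ge0$ and $\delta>0$. Let $\beta_k\in(0,1)$ be deterministic with $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$. There exist $R$ and $\ell_t$ such that the algorithm of [19] produces $|x_1^k|\ge\delta$ for all $k$.*

*Proof.* Let $\zeta:=\mathrm i\theta$, $s_1:=-1$, and $s_{t+1}:=(1+\zeta)s_t-1-\zeta\rho_t$ for $t=1,2$. Expanding and using (9) gives

$$(1+\zeta)s_3-\zeta\rho_3=-\big[3+(6+\rho_1+\rho_2+\rho_3)\zeta+(4+2\rho_1+\rho_2)\zeta^2+(1+\rho_1)\zeta^3\big]=\omega.$$

Let $z_k:=\delta\prod_{j<k}(1+\zeta\beta_j)$. Since $|1+\zeta\beta_j|^2=1+\theta^2\beta_j^2$, the moduli $|z_k|$ are nondecreasing and bounded. Take $R:=2\sup_k|z_k|$ and $\ell_t:=(s_t-\rho_t)\delta$.

It is shown by induction that the slope corrections satisfy $\ell_t+g_t^k=(s_t-\rho_t)z_k$. This holds for $k=0$. If it holds for $k$, every stage decision equals $z_k$, and the corrected stage-$t$ approximation has gradient $s_tz_k$ there. The subgradients are $\xi_t^k=(1+s_{t+1})z_k$ for $t=1,2$, and $\xi_3^k=\omega z_k$. In all three cases,

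$$g_t^{k+1}-g_t^k=\beta_k(\xi_t^k-s_tz_k)=\beta_k\zeta(s_t-\rho_t)z_k.$$

This completes the induction, and $x_1^k=z_k$ for all $k$. □

The example also shows that the floor in Theorem 1 has the correct order in $\lambda$. Take $\lambda\le1$, $(\rho_1,\rho_2,\rho_3)=(3,2,1)/\lambda$, $\delta=\lambda$, $u^0=0$, and $\widehat G_t(x)=\ell_t^Tx$. Then $\theta^2\in[2,3]$ and $16\le\omega\lambda\le36$, while $\ell_t=O(1)$ and $R=O(\lambda)$. Thus (3) holds with $\kappa=1$ and with $\sigma$ independent of $\lambda$. Yet every iterate has error at least $8\lambda$.

## 5 Conclusions

Graded curvature makes parameterized stochastic hybrid approximation provably convergent without drift assumptions, strong convexity, or finite support, for problems with uniformly bounded data and extended relatively complete recourse. It also yields explicit rates.

Some limitations remain. For a completely general distribution, convergence is proved for averaged policies and for a subsequence, but not for the entire unaveraged sequence. The constants grow like $\kappa^{2T}$ when $\kappa>1$. The rate for Lipschitz policies deteriorates with the dimension of the history. Numerical performance has not been studied.

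## A Convergence Analysis

The assumptions and notation are given first. Four lemmas follow, and then the three theorems.

**Assumption 1** (Problem Data). *The convexity conditions of Sections 2 and 3.2 hold. There are $\epsilon_0,R,L>0$ such that, for every scenario and stage:*

- *The set $\mathcal X_t(z,w_t)$ is nonempty and lies in the ball of radius $R$ about the origin. For $t=1$ this holds at $z=x_0$. For $t\ge2$ it holds for every $z$ within distance $\epsilon_0$ of a point reachable at stage $t-1$.*
- *On the ball of radius $2R$, the functions $F_t$ and $\widehat G_t$ are $L$-Lipschitz, and $|F_t|\le L$.*

**Assumption 2** (Sampling). *The paths $\mathcal W^k$ are independent copies of $\mathcal W$. The data, and the rules that select among minimizers and subgradients, are Borel. The stage-$t$ decision is selected using only information available at stage $t$.*

**Assumption 3** (Parameters). *The constants $\sigma$ and $\kappa$ satisfy (3), and the step lengths $\beta_k\in(0,1/2]$ are deterministic. Each $\gamma_t$ lies in $(0,\infty)$. With finite support, $\gamma_t=\infty$ is also allowed, and $\phi_t$ is then the indicator of equality.*

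These assumptions are in force throughout. For finite support, Assumption 1 follows from the standing conditions of [19, Section 2] and the convexity and differentiability of $\widehat G_t$. The only point to check is boundedness. Near an interior point $z$ of its domain, $\mathcal X_t$ has a bounded selection $f$, obtained by interpolating over a simplex. Convexity of the graph gives $\mathcal X_t(z+d)\subset2\mathcal X_t(z)-f(z-d)$, so $\mathcal X_t$ is locally bounded. Compactness and induction on $t$ then give $R$, after $\epsilon_0$ is halved.

Let $\mathcal F_k$ be generated by $\mathcal W^0,\dots,\mathcal W^{k-1}$, and let $\Delta_k:=J(\pi^k)-J^*\ge0$. Under all three rules, $\lambda_k$ and $\pi^k$ are $\mathcal F_k$-measurable. The following norms, and inner products with $v$, involve only the stages $t<T$:

$$|x|_a^2:=\sum_{t<T}a_t\|x_t\|^2,\qquad|v|_*^2:=\sum_{t<T}\frac{\|v_t\|^2}{a_t},\qquad\|h\|_{L^2}^2:=\mathbb E\,|h(\mathcal W)|_a^2.$$

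Let $\mathcal H_t$ be the reproducing kernel Hilbert space of $\phi_t$ on the support of $\mathcal W_t$, with one copy per coordinate of $x_t$. Let $\mathcal H$ be the product of these spaces, with $\|h\|_{\mathcal H}^2:=\sum_{t<T}a_t\|h_t\|_{\mathcal H_t}^2$, and let $\mathcal U:=u^0+\mathcal H$. By (8), $u^k\in\mathcal U$. Since $\phi_t$ equals one on the diagonal, $|h(\mathcal W)|_a\le\|h\|_{\mathcal H}$.

Let $d_t$ be the dimension of $(w_2,\dots,w_t)$. For $d_t\ge1$ and finite $\gamma_t$, the Fourier transform of the kernel is a positive multiple of $(\gamma_t^2+\|\cdot\|^2)^{-(d_t+1)/2}$. Hence $\mathcal H_t$ consists of the restrictions of Sobolev functions of order $(d_t+1)/2$, with an equivalent norm [20, Chapter 10]. In particular, it contains the restrictions of all smooth compactly supported functions, and $\mathcal H$ is dense in $L^2$. With finite support, $\mathcal H_t$ contains all functions, also when $\gamma_t=\infty$. In every case there are policies $y^n$ and elements $h^n\in\mathcal U$ such that

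$$J(y^n)\to J^*,\qquad\|h^n-y^n\|_{L^2}\to0.\tag{10}$$

**Lemma 1.** *Condition (3) holds with $\kappa=2R/\epsilon_0$ and $\sigma=(1+2\kappa)L$. The same $\sigma$ formula is valid with any $\kappa$ for which all $\mathcal X_t(\cdot,w_t)$, $t\ge2$, are $\kappa$-Lipschitz in Hausdorff distance near the reachable points. Moreover, the feasible trajectories of each scenario form a compact set.*

*Proof.* The function $H_{t+1}(\cdot;p)$ is convex and finite near each reachable $z$, so it has subgradients there. The objective in (2) is $(2L+\|p\|)$-Lipschitz on the ball of radius $R$. For a subgradient $\xi\ne0$,

$$\epsilon_0\|\xi\|\le H_{t+1}(z+\epsilon_0\xi/\|\xi\|;p)-H_{t+1}(z;p)\le2R(2L+\|p\|).$$

In the Lipschitz case, a short step in the same direction gives $\|\xi\|\le\kappa(2L+\|p\|)$. Since $\|\nabla\widehat G_t(z)\|\le L$, both claims about (3) follow.

Now let $z\ne z'$ be reachable, $\tau:=\|z-z'\|$, and $y'\in\mathcal X_{t+1}(z')$. Choose $y''\in\mathcal X_{t+1}(z+\epsilon_0(z-z')/\tau)$. Convexity of the graph gives $(\epsilon_0y'+\tau y'')/(\epsilon_0+\tau)\in\mathcal X_{t+1}(z)$, and this point is within $2R\tau/\epsilon_0$ of $y'$. By induction on $t$, limits of feasible trajectories are feasible. □

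In particular, an optimal policy exists for finite support. One also exists when all $F_t(\cdot,w_t)$ are $\mu$-strongly convex, since minimizing sequences are then Cauchy in mean square. In that case the optimal policy $\pi^*$ is unique, and

$$J(\pi)-J^*\ge\frac\mu2\,\mathbb E\sum_{t=1}^T\|\pi_t-\pi_t^*\|^2.\tag{11}$$

**Lemma 2.** *Fix a scenario, a value $\lambda>0$, and arbitrary center values $u=(u_1,\dots,u_{T-1})$. Let $x$ and $v$ be given by (5)–(7). For every trajectory $y$ that is feasible for this scenario,*

$$v^T(u-y)\ge\Phi(x)-\Phi(y)+\frac\lambda2\big(|v|_*^2-S\big).\tag{12}$$

*In addition,*

$$|u-x|_a\le\lambda T\big(|v|_*+\sqrt S\big).\tag{13}$$

*Proof.* For $t\ge2$, the definition of $\xi_{t-1}$ implies that $(x_{t-1},x_t)$ minimizes $F_t(x')+M_t(x')-\xi_{t-1}^Tz$ over the convex set $\{(z,x')\mid x'\in\mathcal X_t(z)\}$. Move along a segment in this set, and use the convexity of $F_t$ and the differentiability of $M_t$. This gives, for all $x'\in\mathcal X_t(z)$,

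$$F_t(x')-F_t(x_t)+\nabla M_t(x_t)^T(x'-x_t)\ge\xi_{t-1}^T(z-x_{t-1}).\tag{14}$$

For $t=1$, the same holds with $z=x_0$ and right-hand side zero. Taking $(z,x')=(y_{t-1},y_t)$ and summing over $t$ gives

$$v^T(x-y)\ge\Phi(x)-\Phi(y).\tag{15}$$

For $t<T$, define $p_t:=a_t(x_t-u_t)/\lambda$ and $q_t:=\xi_t-\nabla\widehat G_t(x_t)$, and set $p_T:=0$. Then $\nabla M_t(x_t)=\nabla\widehat G_t(x_t)+p_t$ and $v_t=q_t-p_t$. For $t\ge2$, inequality (14) and the convexity of $\widehat G_t$ give

$$F_t(x')+\widehat G_t(x')+p_t^Tx'\ge F_t(x_t)+\widehat G_t(x_t)+p_t^Tx_t+\xi_{t-1}^T(z-x_{t-1})$$

for all $x'\in\mathcal X_t(z)$. Hence $\xi_{t-1}\in\partial H_t(x_{t-1};p_t)$, and (3) yields

$$\|q_t\|\le\sigma+\kappa\|p_{t+1}\|,\qquad t<T.$$

For $t\le T-2$, the Cauchy–Schwarz inequality and (4) give

$$\|q_t\|^2\le(1+\kappa^2a_{t+1})\Big(\sigma^2+\frac{\|p_{t+1}\|^2}{a_{t+1}}\Big)=a_t\Big(\sigma^2+\frac{\|p_{t+1}\|^2}{a_{t+1}}\Big).$$

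Also $\|q_{T-1}\|^2\le\sigma^2$. Dividing by $a_t$ and summing shows that $|q|_*^2\le S+|p|_*^2$. Therefore

$$v^T(u-x)=-\lambda\sum_{t<T}\frac{(q_t-p_t)^Tp_t}{a_t}=\frac\lambda2\big(|v|_*^2+|p|_*^2-|q|_*^2\big)\ge\frac\lambda2\big(|v|_*^2-S\big).$$

Adding (15) proves (12).

For (13), note that $\|p_t\|\le\|v_t\|+\sigma+\kappa\|p_{t+1}\|$. Since $a_t\ge1$ and $a_t\ge\kappa^2a_{t+1}$, backward induction gives

$$\frac{\|p_t\|}{\sqrt{a_t}}\le\sum_{\tau=t}^{T-1}\Big(\frac{\|v_\tau\|}{\sqrt{a_\tau}}+\sigma\Big)\le\sqrt{T-1}\,\big(|v|_*+\sqrt S\big).$$

The claim follows from $|u-x|_a=\lambda|p|_*$. □

**Lemma 3.** *Let $h\in\mathcal U$ and let $y$ be a policy, both possibly $\mathcal F_k$-measurable. Define*

$$P_k:=\tfrac12\|u^k-h\|_{\mathcal H}^2,\qquad r_k:=\Phi(x^k,\mathcal W^k)-\Phi(y(\mathcal W^k),\mathcal W^k),\qquad b_k:=|h(\mathcal W^k)-y(\mathcal W^k)|_a,$$

*and define $P_{k+1}$ with the same $h$. Then, almost surely,*

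$$\frac{P_{k+1}-P_k}{\beta_k}\le-\lambda_kr_k+\frac{\lambda_k^2S}2-\frac{\lambda_k^2}4|v^k|_*^2+\lambda_k|v^k|_*b_k\tag{16}$$

$$\le-\lambda_kr_k+\frac{\lambda_k^2S}2+b_k^2.\tag{17}$$

*Moreover, $\mathbb E[r_k\mid\mathcal F_k]=J(\pi^k)-J(y)$ and $\mathbb E[b_k^2\mid\mathcal F_k]=\|h-y\|_{L^2}^2$.*

*Proof.* The reproducing property and (8) give

$$P_{k+1}-P_k=-\beta_k\lambda_k(v^k)^T\big(u^k(\mathcal W^k)-h(\mathcal W^k)\big)+\frac{\beta_k^2\lambda_k^2}2|v^k|_*^2.$$

Write $u^k-h=(u^k-y)+(y-h)$. Apply (12) to the first part and the Cauchy–Schwarz inequality to the second. Since $\beta_k\le1/2$, this gives (16). The inequality $-z^2/4+zb\le b^2$ gives (17). The conditional expectations follow from Assumption 2. □

For deterministic $\lambda_k$, induction using (3) and (8) shows that $u^k$ and $v^k$ are bounded for each $k$. All expectations below are therefore finite. For fixed $h$ and $y$, the variables $r_k$ and $b_k$ are bounded uniformly in $k$.

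**Lemma 4.** *Let $\alpha_k\in(0,\bar\alpha]$ be $\mathcal F_k$-measurable with $\sum_k\alpha_k=\infty$. Let $Y_k$ be $\mathcal F_{k+1}$-measurable and uniformly bounded. Then, almost surely,*

$$\frac{\sum_{k<K}\alpha_k\big(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\big)}{\sum_{k<K}\alpha_k}\to0.$$

*Proof.* Let $A_k:=\alpha_0+\dots+\alpha_k$. Then

$$\sum_k(\alpha_k/A_k)^2\le1+\bar\alpha\sum_{k\ge1}\big(A_{k-1}^{-1}-A_k^{-1}\big)\le1+\bar\alpha/\alpha_0.$$

The martingale with increments $(\alpha_k/A_k)(Y_k-\mathbb E[Y_k\mid\mathcal F_k])$ is thus bounded in mean square, and it converges almost surely. Kronecker's lemma gives the claim. □

**Theorem 1** (Fixed Rule). *Let $B_K:=\sum_{k<K}\beta_k$. For every policy $y$, every $h\in\mathcal U$, and every $K\ge1$,*

$$\frac1{B_K}\sum_{k<K}\beta_k\,\mathbb E[J(\pi^k)]\le J(y)+\frac{\lambda S}2+\frac1\lambda\Big(\frac{\|h-u^0\|_{\mathcal H}^2}{2B_K}+\|h-y\|_{L^2}^2\Big).\tag{18}$$

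*If $B_K\to\infty$, then $\limsup_KB_K^{-1}\sum_{k<K}\beta_k\Delta_k\le\lambda S/2$ almost surely.*

*Proof.* Summing (17) and using $P_K\ge0$ gives

$$\lambda\sum_{k<K}\beta_kr_k\le P_0+\frac{\lambda^2S}2B_K+\sum_{k<K}\beta_kb_k^2.$$

Taking expectations proves (18). Applying Lemma 4 to $r_k$ and $b_k^2$ instead bounds the upper limit by $J(y)-J^*+\lambda S/2+\|h-y\|_{L^2}^2/\lambda$. It remains to use the countable family (10). □

**Corollary 1.** *Use the fixed rule with $\beta_k=1/2$. Let $\pi^*$ be an optimal policy, and let $E_K:=K^{-1}\sum_{k<K}\mathbb E[\Delta_k]$.*

*(a) If $\|\pi^*-u^0\|_{\mathcal H}\le Q$ for some $Q>0$, then $\lambda=Q\sqrt{2/(SK)}$ gives $E_K\le Q\sqrt{2S/K}$. With $N$ scenarios, $\gamma_t=\infty$, and $\|u_t^0\|\le R$, one may take $Q^2=4R^2(T-1)a_1N$.*

*(b) Suppose the $\gamma_t$ are finite, $\pi_t^*-u_t^0$ is Lipschitz in $\mathcal W_t$ for each $t<T$, and $d:=d_{T-1}\ge1$. Then $\lambda=K^{-1/(d+1)}$ gives $E_K=O(K^{-1/(d+1)})$.*

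*Proof.* For (a), take $h=y=\pi^*$ in (18). When $\gamma_t=\infty$, the squared norm in $\mathcal H_t$ is the sum of the squared values over the stage-$t$ nodes, which gives the stated $Q$.

For (b), stages with $d_t=0$ need no approximation. For the others, extend $\pi_t^*-u_t^0$ to a compactly supported Lipschitz function $f$, which belongs to the Sobolev space of order one. Convolve $f$ with a smooth compactly supported mollifier $\psi$ at scale $\delta\le1$. The uniform error is $O(\delta)$. By Plancherel's identity, the squared Sobolev norm of order $(d_t+1)/2$ of the result is at most a constant times

$$\sup_\eta\,(1+\|\eta\|^2)^{(d_t-1)/2}\,|\hat\psi(\delta\eta)|^2=O(\delta^{1-d}).$$

Hence (18) gives $E_K=O(\lambda+(\delta^{1-d}/K+\delta^2)/\lambda)$. Take $\delta=\lambda$. □

**Theorem 2** (Block Rule). *Almost surely, every block ends. Let $K_i$ be the number of iterations in the first $i$ blocks, and define*

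$$\Lambda_i:=\sum_{k<K_i}\lambda_k,\qquad\bar\pi^i:=\frac1{\Lambda_i}\sum_{k<K_i}\lambda_k\pi^k.$$

*Then $\bar\pi^i$ is a policy, and almost surely*

$$0\le J(\bar\pi^i)-J^*\le\frac1{\Lambda_i}\sum_{k<K_i}\lambda_k\Delta_k\to0.$$

*In particular, $\liminf_k\Delta_k=0$ almost surely. If the costs are $\mu$-strongly convex, then almost surely $\bar\pi^i$ and a subsequence of $\pi^k$ converge to $\pi^*$ in mean square over $\mathcal W$.*

*Proof.* Since $\bar\lambda/\sqrt{k+1}\le\lambda_k\le\bar\lambda$, Lemma 4 applies with weights $\lambda_k$, as well as with unit weights. Restrict attention to the event of probability one on which (16) and these applications of Lemma 4 to $r_k$ and $b_k^2$ hold for all pairs $(y,h)$ in (10).

Suppose that some block never ends, and let $\lambda$ be its parameter. Using $\lambda|v|_*b\le\lambda^2|v|_*^2/8+2b^2$ in (16) gives, within this block,

$$\frac{\lambda^2}8|v^k|_*^2\le2(P_k-P_{k+1})-\lambda r_k+\frac{\lambda^2S}2+2b_k^2.$$

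Average over the block, and use $P_k\ge0$ and $J(\pi^k)\ge J^*$. The upper limit of the block average of $|v^k|_*^2$ is then at most

$$4S+\frac{8(J(y)-J^*)}\lambda+\frac{16\|h-y\|_{L^2}^2}{\lambda^2}.$$

By (10), it is at most $4S$. This is impossible, because the average always exceeds $5S$ in a block that does not end. Hence all blocks end, and $\lambda_k\to0$.

Since $\lambda_k$ is constant on blocks, the stopping rule gives $\sum_{k<K_i}\lambda_k|v^k|_*^2\le5S\Lambda_i$. Summing (16) and applying the Cauchy–Schwarz inequality yields

$$\sum_{k<K_i}\lambda_kr_k\le2P_0+\frac S2\sum_{k<K_i}\lambda_k^2+\Big(5S\Lambda_i\sum_{k<K_i}\lambda_kb_k^2\Big)^{1/2}.$$

Divide by $\Lambda_i\to\infty$. The first two terms on the right tend to zero, so Lemma 4 gives

$$\limsup_i\frac1{\Lambda_i}\sum_{k<K_i}\lambda_k\Delta_k\le J(y)-J^*+\sqrt{5S}\,\|h-y\|_{L^2}.$$

The right-hand side tends to zero along (10). The remaining claims follow from convexity and (11). □

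The last theorem concerns the unaveraged sequence. Its proof uses past iterates as comparison points, as in Shamir & Zhang [18]. It also uses a standard quasi-Fejér argument [8] and the weighted averaging of [13].

**Theorem 3** (Linear Rule). *Suppose that the first $T-1$ stages of some optimal policy $\pi^*$ agree almost surely with an element of $\mathcal U$. This always holds for finite support.*

*(a) Almost surely, $J(\pi^k)\to J^*$. If the costs are $\mu$-strongly convex, then almost surely $\pi^k\to\pi^*$ in mean square over $\mathcal W$.*

*(b) With finite support, the first $T-1$ stages of $\pi^k$ converge almost surely to those of an optimal policy, even if the optimal policy is not unique.*

*(c) Assume finite support and $\mu$-strongly convex costs. Let $\bar\mu:=\mu/a_1$, and let $\nu\in(0,1]$ satisfy $\nu\|h\|_{\mathcal H}^2\le\|h\|_{L^2}^2$ on $\mathcal H$. For $\gamma_t=\infty$, the smallest scenario probability is such a $\nu$. If $c\ge16/(\bar\mu\nu)$ and $k_0\ge4\bar\mu T^2c$, then $\mathbb E\|\pi^k-\pi^*\|_{L^2}^2=O(1/k)$ and*

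$$\frac{\sum_{k<K}(k+k_0-1)\,\mathbb E[\Delta_k]}{\sum_{k<K}(k+k_0-1)}\le\frac{5cS}{2K}+\frac{4k_0^2\|\pi^*-u^0\|_{\mathcal H}^2}{cK^2}.$$

*Proof.* Let $V_k:=\mathbb E[|v^k|_*^2\mid\mathcal F_k]$ and $D_k:=\|u^k-\pi^k\|_{L^2}$. By (13),

$$D_k^2\le2T^2\lambda_k^2(V_k+S).\tag{19}$$

Inequality (16) with $h=y=\pi^*$ gives

$$\mathbb E[P_{k+1}\mid\mathcal F_k]\le P_k-\frac{\lambda_k}2\Delta_k-\frac{\lambda_k^2}8V_k+\frac{\lambda_k^2}4S.\tag{20}$$

(a) Let $e_k:=\lambda_k\Delta_k+D_k^2+\lambda_k^2S$. Since $\sum_k\lambda_k^2<\infty$, (19) and (20) imply $\sum_k\mathbb E[e_k]<\infty$. In particular, $D_k\to0$ almost surely.

For each $i\ge0$, choose a deterministic index $j_i\in[2^i,2^{i+1})$ that minimizes $\mathbb E[e_j]$ over this range. Then

$$\sum_i2^i\,\mathbb E[e_{j_i}]<\infty.\tag{21}$$

Since $2^i\lambda_{j_i}\ge c/(2+k_0)$, it follows that $\Delta_{j_i}\to0$ almost surely.

Fix $i$, and write $j:=j_i$ and $j':=j_{i+1}$. For $k\ge j$, apply (17) with $h=u^j$ and $y=\pi^j$. With $Z_k:=\frac12\|u^k-u^j\|_{\mathcal H}^2$, and since $\lambda_k\le\lambda_j$ and $\Delta_k\ge0$,

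$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k+\tfrac12\big(\lambda_k(\Delta_j-\Delta_k)+\lambda_k^2S/2+D_j^2\big)\le Z_k+e_j.$$

Thus $Z_k+(j'-k)e_j$ is a nonnegative supermartingale on $j\le k\le j'$, and $Z_j=0$. The maximal inequality gives, for every $\delta>0$,

$$\mathbb P\Big(\max_{j\le k\le j'}Z_k\ge\delta\Big)\le\frac{2^{i+2}\,\mathbb E[e_{j_i}]}\delta.$$

By (21) and the Borel–Cantelli lemma, these maxima tend to zero almost surely. Since

$$\|\pi^k-\pi^{j_i}\|_{L^2}\le D_k+\|u^k-u^{j_i}\|_{\mathcal H}+D_{j_i},$$

the left-hand side tends to zero almost surely, uniformly over $j_i\le k\le j_{i+1}$.

The last stage of a forward pass is solved exactly, so its total cost is $\sum_{t<T}F_t(x_t)+H_T(x_{T-1};0)$. By (3), $H_T(\cdot;0)$ is $(\sigma+L)$-Lipschitz on the reachable points. Hence $|\Delta_k-\Delta_{j_i}|$ is at most a constant times $\|\pi^k-\pi^{j_i}\|_{L^2}$, and $\Delta_k\to0$ almost surely. The second claim follows from (11).

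(b) With finite support, (20) holds for every optimal policy $\pi^*$. Then $P_k+\frac S4\sum_{j\ge k}\lambda_j^2$ is a nonnegative supermartingale, so $\|u^k-\pi^*\|_{\mathcal H}$ converges almost surely. This holds simultaneously on a countable dense set of optimal policies, and hence for all of them by the triangle inequality.

By Lemma 1 and (a), $\pi^k$ has a cluster point $\pi^\infty$, which is an optimal policy. Since $D_k\to0$ and all norms are equivalent, $\|u^k-\pi^\infty\|_{\mathcal H}$ tends to zero along a subsequence. It therefore tends to zero along the whole sequence, and so does $\|\pi^k-\pi^\infty\|_{L^2}$.

(c) Since $a_1$ is the largest weight, (11) and (19) give

$$2\nu P_k\le2\|\pi^k-\pi^*\|_{L^2}^2+2D_k^2\le\frac{4\Delta_k}{\bar\mu}+4T^2\lambda_k^2(V_k+S).$$

Use this to bound half of the term $\lambda_k\Delta_k/2$ in (20). Let $n:=k+k_0$. The conditions on $c$ and $k_0$ give $\bar\mu T^2\lambda_k\le1/4$ and $\bar\mu\nu\lambda_k/8\ge2/n$. It follows that

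$$\mathbb E[P_{k+1}\mid\mathcal F_k]\le\Big(1-\frac2n\Big)P_k-\frac{\lambda_k}4\Delta_k-\frac{\lambda_k^2}{16}V_k+\frac{5\lambda_k^2}{16}S.\tag{22}$$

Multiply by $n(n-1)$, take expectations, and sum over $k<K$ to obtain

$$(K+k_0-1)(K+k_0-2)\,\mathbb E[P_K]+\frac c4\sum_{k<K}(k+k_0-1)\,\mathbb E[\Delta_k]\le k_0^2P_0+\frac{5c^2SK}{16}.$$

The weights $k+k_0-1$ sum to at least $K^2/2$, which proves the bound on the weighted average. The same inequality gives $\mathbb E[P_k]=O(1/k)$. Then (22) gives $\lambda_k^2\,\mathbb E[V_k]=O(1/k)$, and (19) gives $\mathbb E[D_k^2]=O(1/k)$. Finally, $\|\pi^k-\pi^*\|_{L^2}^2\le2D_k^2+4P_k$. □
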